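# SGD is exactly minimax below a critical batch size: joint scaling laws for smooth convex losses with weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch size schedules are often derived by minimizing an upper bound on the loss of one optimizer. This paper computes the best worst-case loss that any optimizer can attain. We consider $H$-smooth convex losses in unrestricted dimension, with weight decay $\kappa\ge0$ counted in the objective. Per-example gradients are unbiased with variance at most $X$, and their noise distribution may change during training. For every horizon and every batch size schedule below an explicit critical size, we determine the minimax loss exactly and show that the last iterate of plain SGD attains it. For learning rates up to $3/(2H+3\kappa)$, we also obtain the worst-case optimal batch size schedule of SGD in closed form, and it depends on weight decay. For fixed $\kappa>0$, the minimax loss from $K\to\infty$ examples is asymptotic to $\frac{X}{2\kappa K}(\vartheta/\sin\vartheta)^2$, where $\tan^2\vartheta=H/\kappa$. Its ill-conditioned limit $\frac{\pi^2}{8}\frac{X}{\kappa K}$ is sharp for i.i.d. gradient oracles as well.

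## 1 Introduction

Convex analysis has become a practical guide to training schedules. The last-iterate bound of Defazio et al. (2023) tracks the loss curves of language models closely (Schaipp et al., 2025; Bu et al., 2026). Li, Bu and Xu (2026) minimized this bound over batch sizes under a data budget and obtained
$$B_t\ \propto\ \eta_t\Big/\sqrt{\textstyle\int_t^T\eta_k\,dk}.\tag{1.1}$$
They concluded that the best schedule does not depend on the peak learning rate, the weight decay or the optimizer. Two issues remain. The minimizer of an upper bound need not minimize the loss, and a bound for SGD does not limit what other optimizers can do with the same batches.

For noiseless gradients, optimality over all methods is understood exactly. The optimized gradient method attains the minimax loss on smooth convex functions (Kim and Fessler, 2016; Drori, 2017). For stochastic gradients, the classical upper and lower bounds agree only up to constant factors (Nemirovski and Yudin, 1983; Agarwal et al., 2012; Lan, 2012; Ghadimi and Lan, 2013). This precision cannot rank schedules, since competing schedules often differ by just such factors.

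Exact stochastic results exist for SGD itself. Following the nonsmooth analysis of Zamani and Glineur (2025), Grimmer and Shen (2026) found the exact worst case of SGD on smooth convex functions, and its best step sizes when the noise is not too small. Theirs is the closest earlier work. It has been extended to proximal steps (Condat and Richtárik, 2026) and complemented by results on long steps (arXiv:2612.38556). These optimality results compare SGD with other step size schedules. Optimal batching has also been studied for quadratic models (Wang et al., 2026; Bordelon and Mori, 2026; arXiv:2612.34814). We ask:

<p align="center"><b>What is the lowest loss that any optimizer can guarantee from given batches, and which schedules attain it?</b></p>

The argument has two steps. We first compute the worst-case loss of SGD as an explicit function of the learning rates, batch sizes and weight decay. We then show that, at the learning rates minimizing this function, the worst problem for SGD is equally hard for every other optimizer.

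All results concern the worst-case regularized loss on smooth convex problems of unrestricted dimension, under the bounded-variance model of Section 2.1.

**Contributions:**

1. **Exact minimax loss over all optimizers.** Theorem 2 gives a lower bound for every batch size schedule and every optimizer, including randomized and adaptive ones. Theorem 3 shows that SGD attains it with equality, at every finite horizon, when the batches are below an explicit critical size.
2. **Exact loss and optimal batch size under weight decay.** For learning rates up to $3/(2H+3\kappa)$, Theorem 1 gives the exact worst case of SGD, and Corollary 1 gives its optimal batch size schedule. With weight decay, schedule (1.1) can inflate the noise term by an unbounded factor.
3. **Joint scaling law with sharp constants.** Theorem 4 bounds the loss of every optimizer that uses $K$ examples, with any choice of batches. SGD attains this bound asymptotically in the three regimes of Table 1.
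4. **The constant $\pi^2/8$.** Theorem 5 identifies the sharp constant in the classical rate $X/(\kappa K)$ for i.i.d. gradient oracles, as $K$ and then the condition number tend to infinity.

## 2 Exact loss of SGD from learning rate, batch size and weight decay

### 2.1 Problems and optimizers

Fix $H,D,X>0$ and $\kappa\ge0$. A *problem* consists of a dimension $d$, a convex loss $L:\mathbb R^d\to\mathbb R$ with $H$-Lipschitz gradient, and a source of examples. We assume that
$$L_\kappa(w)=L(w)+\tfrac\kappa2\|w\|^2$$
has a minimizer $w_*$ with $\|w_*\|\le D$. Performance is measured by $F(w)=L_\kappa(w)-L_\kappa(w_*)$. Thus $L_\kappa$ ranges over the $\kappa$-strongly convex, $(H+\kappa)$-smooth functions. Smoothness takes the place of the gradient bound $G$ used by Li et al.

An example processed at $w$ returns $\nabla L(w)+\xi$, where
$$\mathbb E[\xi\mid\text{past}]=0,\qquad \mathbb E[\|\xi\|^2\mid\text{past}]\le X .$$
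The past includes all earlier examples. As in Grimmer and Shen, the distribution of $\xi$ may vary over time.

An *optimizer* with batch sizes $B=(B_1,\dots,B_T)$ chooses a point $w_t$ at step $t$. It observes all $B_t$ per-example gradients there, together with the exact value $L(w_t)$. After $T$ steps it outputs any point. Its choices may be arbitrary measurable, randomized functions of its observations. This covers momentum, averaging, Adam and Muon. The minimax loss is
$$\mathcal E(B)=\inf_{\text{optimizers}}\ \sup_{\text{problems}}\ \mathbb E F(\text{output}).$$

SGD starts at $w_1=0$ and runs $w_{t+1}=(1-\eta_t\kappa)w_t-\eta_tg_t$, where $g_t$ is the batch mean. It outputs $w_{T+1}$.

### 2.2 From schedules to worst-case loss

For learning rates $\eta_t\ge0$ with $\kappa\eta_t<1$, define
$$P_t=\prod_{k=t}^T(1-\kappa\eta_k),\qquad h_t=\eta_tP_{t+1},\qquad S_t=\sum_{k=t}^Th_k,$$
with $P_{T+1}=1$ and $S_{T+1}=0$. Here $h_t$ is the weight of $g_t$ in the final iterate, and $P_t=1-\kappa S_t$. Put
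$$N(S)=1+HS(2-\kappa S),$$
$$\Phi(\eta,B)=\frac{H+\kappa}{2}\left[\frac{P_1^2D^2}{N(S_1)}+\sum_{t=1}^T\frac{h_t^2}{N(S_{t+1})}\,\frac{X}{B_t}\right].\tag{2.1}$$

**Theorem 1.** *Suppose $0\le\eta_t\le\bar\eta:=3/(2H+3\kappa)$ for all $t$. Then for every batch size schedule, SGD satisfies*
$$\sup_{\text{problems}}\mathbb E F(w_{T+1})=\Phi(\eta,B).$$

The proof is in Appendix A.1. For $\kappa=0$ and a static batch, this is the theorem of Grimmer and Shen, whose envelope potential and Huber instance we adapt. Without noise and with a constant step, (2.1) is the rate conjectured by Taylor et al. (2017) and proved by Kim (2024).

## 3 Exact loss of the best optimizer

### 3.1 From SGD to every optimizer

Minimize (2.1) over all learning rates, ignoring the restriction $\eta_t\le\bar\eta$:
$$V(B)=\min_{\eta_t\ge0,\ \kappa\eta_t<1}\Phi(\eta,B).$$
In the variables $h$ this is a convex program, since each term is the square of an affine function divided by a positive concave function.

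**Theorem 2.** *For every $T$ and every batch size schedule, $\mathcal E(B)\ge V(B)$. This holds even if the noise is restricted to be additive, Gaussian and independent across examples, with a covariance that depends only on the step.*

The proof is in Appendix A.3. The hard problem places the noise of each step in its own subspace, where the loss has a bounded slope. An optimizer that gives weight to a batch also takes on that batch's noise. Only later gradients can cancel this noise, and the slope limits how much they cancel, wherever they are evaluated.

The resulting lower bound is affine in the magnitudes of the optimizer's weights. The optimality conditions for $V(B)$ say exactly that this affine function is constant.

### 3.2 Equality below the critical batch size

Define
$$B_{\rm crit}(\varepsilon)=\frac{3X}{(2H+3\kappa)(\kappa D^2+2\varepsilon)}.$$

**Theorem 3.** *Suppose $B_t\le B_{\rm crit}(\varepsilon)$ for all $t$, for some $\varepsilon\ge V(B)$. Then*
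$$\mathcal E(B)=V(B),$$
*and SGD attains this value with the learning rates that minimize (2.1).*

*In particular, if some optimizer guarantees expected excess loss $\varepsilon$ using batches of size at most $B_{\rm crit}(\varepsilon)$, then SGD guarantees it with the same batches.*

*Proof.* By Lemma 1 in Appendix A.2, the minimizing learning rates satisfy $\eta_t\le B_t(\kappa D^2+2V(B))/X\le\bar\eta$. Theorem 1 therefore gives $\mathcal E(B)\le V(B)$, and Theorem 2 gives the reverse inequality. If some optimizer guarantees $\varepsilon$, then $\varepsilon\ge V(B)$ by Theorem 2. ∎

For $\kappa=0$, the threshold is $\frac32X/(2H\varepsilon)$, and $2H\varepsilon$ is the largest squared gradient norm possible at excess loss $\varepsilon$. It is thus a worst-case form of the gradient noise scale of McCandlish et al. (2018).

Some restriction on the batch size is necessary. As $X\to0$ we have $V(B)\to0$, while the noiseless minimax loss stays positive.

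**Remark.** As $H\to0$ with $\kappa>0$, the value $V(B)$ tends to $\frac\kappa2\frac{D^2v}{D^2+v}$, where $v=X/(\kappa^2\sum_tB_t)$. This is Pinsker's (1980) minimax risk for a high-dimensional Gaussian mean in a ball. Theorem 3 extends it from mean estimation to smooth convex optimization.

## 4 Optimal batch size schedule and joint scaling laws

### 4.1 Optimal batch size under weight decay

**Corollary 1.** *Fix $0<\eta_t\le\bar\eta$. Among positive real batch sizes with $\sum_tB_t=K$, the worst-case loss (2.1) is uniquely minimized by*
$$B_t^{\rm opt}=K\frac{b_t}{\sum_kb_k},\qquad b_t=\frac{h_t}{\sqrt{N(S_{t+1})}}.\tag{4.1}$$

*Proof.* By Cauchy–Schwarz, $\sum_tb_t^2/B_t\ge(\sum_tb_t)^2/K$, with equality only if $B_t\propto b_t$. ∎

Explicitly,
$$B_t^{\rm opt}\propto\frac{\eta_t}{\sqrt{\sum_{k>t}\eta_k+\frac1{2H}}}\quad(\kappa=0),\qquad 
B_t^{\rm opt}\propto\frac{\eta_t}{\sqrt{\prod_{k>t}(1-\kappa\eta_k)^{-2}-\frac{H}{H+\kappa}}}\quad(\kappa>0).$$

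Without weight decay, this confirms (1.1) up to the offset $1/(2H)$. With weight decay, early noise is forgotten geometrically and more of the data should come late. The shape then depends on $\kappa\sum_t\eta_t$. This quantity stays of order one when the learning rate and weight decay both scale as $1/\sqrt T$, as Li et al. propose. Their upper bound on the regularized loss does not capture this dependence.

The cost of ignoring it is unbounded. Take a constant learning rate $\eta$ and $\kappa>0$. Schedule (1.1), integrated over the last step, gives $B_T=K/\sqrt T$, so its noise sum in (2.1) is at least $\eta^2X\sqrt T/K$. Under (4.1) that sum is at most $X/(\kappa^2K)$, because $\sum_tb_t\le S_1\le1/\kappa$. The ratio is at least $\eta^2\kappa^2\sqrt T$.

### 4.2 Joint scaling law

Let $\mathcal E_K=\mathcal E(1,\dots,1)$, with $K$ ones. Any optimizer that uses at most $K$ examples can be run one example at a time. Hence $\mathcal E_K$ is the minimax loss over all optimizers and all batch sizes, including adaptively chosen ones.

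Define $I(S)=\int_0^SN(s)^{-1/2}ds$ and
$$\mathcal R_K=\frac{H+\kappa}2\min_{S\ge0,\ \kappa S\le1}\left[\frac{(1-\kappa S)^2D^2}{N(S)}+\frac XKI(S)^2\right].\tag{4.2}$$
Let $S_\star$ be a minimizer. For $\kappa>0$, put $\vartheta=\arctan\sqrt{H/\kappa}$. The substitution $\sin\varphi=(1-\kappa S)\sin\vartheta$ gives $I(S)=(\vartheta-\varphi)/\sqrt{\kappa H}$ and
$$\mathcal R_K=\frac1{2\sin^2\vartheta}\ \min_{0\le\varphi\le\vartheta}\left[\kappa D^2\tan^2\varphi+\frac{X}{\kappa K}(\vartheta-\varphi)^2\right].\tag{4.3}$$

**Theorem 4.**

*(a) For every $K$, we have $\mathcal E_K\ge\mathcal R_K$.*

*(b) Let $T<K$, and take any learning rates $0<\eta_t\le\bar\eta$ with $S_1=S_\star$. SGD with the integer batches $B_t=\lceil(K-T)b_t/\sum_kb_k\rceil$ uses at most $K$ examples and guarantees*
$$\mathbb EF(w_{T+1})\le\frac K{K-T}\left(1+\frac{\max_t\eta_t}{I(S_\star)}\right)^2\mathcal R_K .$$

*(c) For fixed $H,D,X$ and $K\to\infty$, we have $\mathcal E_K/\mathcal R_K\to1$ in each regime of Table 1.*

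**Table 1:** Minimax loss over all optimizers, up to a factor $1+o(1)$.

| weight decay | $\mathcal E_K$ |
|---|---|
| $\kappa=0$ | $D\sqrt{X/K}$ |
| $\kappa=\lambda\sqrt{X/K}/D$, fixed $\lambda>0$ | $D\sqrt{X/K}\cdot\frac12\min_{0\le\varphi<\pi/2}\left[\lambda\tan^2\varphi+\frac1\lambda(\frac\pi2-\varphi)^2\right]$ |
| fixed $\kappa>0$ | $\dfrac{X}{2\kappa K}\left(\dfrac{\vartheta}{\sin\vartheta}\right)^2$ |

The proof is in Appendix A.4. Part (b) describes how the hyperparameters work together. The learning rate shape is free, the equation $S_1=S_\star$ fixes its peak, and (4.1) fixes the batches. When the steps are small and $T\ll K$, no optimizer improves on the result at leading order.

### 4.3 Identically distributed examples

The hard problem in Theorem 2 changes its noise covariance from step to step. In the ill-conditioned limit, the same constant holds without this freedom. Let $\mathcal E_K^{\rm iid}$ be the minimax loss when every example returns $g(w,\zeta)$, for one fixed function $g$ and i.i.d. seeds $\zeta$.

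**Theorem 5.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for fixed $D,X,\kappa>0$ and $H\ge C_\varepsilon\kappa$,*
$$(1-\varepsilon)\frac{\pi^2X}{8\kappa}\ \le\ \liminf_{K\to\infty}K\mathcal E_K^{\rm iid}\ \le\ \limsup_{K\to\infty}K\mathcal E_K^{\rm iid}\ \le\ \frac{\pi^2X}{8\kappa}.$$

The proof is in Appendix A.5. On a fixed, sufficiently regular problem, iterate averaging has asymptotic loss at most $X/(2\kappa K)$ (Polyak and Juditsky, 1992). For ill-conditioned losses, a guarantee that is uniform over problems therefore costs a further factor tending to $\pi^2/4$.

## 5 Conclusion

For smooth convex losses with bounded-variance noise, one formula gives both the worst-case loss of short-step SGD and, after minimization, a lower bound for every optimizer. Below the critical batch size the two coincide. The formula also corrects the closed-form batch size schedule for weight decay and yields scaling laws with sharp constants.

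The statements are worst-case over a rotation-invariant class, so they leave room for Adam or Muon to do better on structured problems. Three questions remain open here: the exact minimax loss above the critical batch size, the exact constant for i.i.d. oracles at a finite condition number, and the exact worst case of the unregularized loss when $\kappa>0$.

## Appendix A Theoretical results

Throughout, $\sigma_t^2=X/B_t$ and $N_t=N(S_t)$. We often use the identity
$$\kappa N(S)+H(1-\kappa S)^2=H+\kappa.\tag{A.1}$$

### A.1 Theorem 1

**Upper bound.** Let $\phi(x)=L(w_*+x)-L(w_*)-\langle\nabla L(w_*),x\rangle$ and $x_t=w_t-w_*$. Since $\nabla L(w_*)=-\kappa w_*$,
$$F(w_*+x)=\phi(x)+\tfrac\kappa2\|x\|^2,\qquad x_{t+1}=(1-\kappa\eta_t)x_t-\eta_t\nabla\phi(x_t)-\eta_t\bar\xi_t .$$
The batch noise $\bar\xi_t$ has conditional mean zero and conditional second moment at most $\sigma_t^2$.

The convex conjugate $\phi^*$ is $1/H$-strongly convex, and $\phi^*\ge0=\phi^*(0)$. Define
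$$U_t(x)=\frac{\kappa P_t^2}2\|x\|^2+\max_u\left\{P_t^2\langle u,x\rangle-\frac{S_t(2-\kappa S_t)}2\|u\|^2-\phi^*(u)\right\}.$$
Then $U_{T+1}(x)=F(w_*+x)$ and $U_t\ge0=U_t(0)$. The function subtracted inside the maximum is $N_t/H$-strongly convex. By (A.1), $U_t$ is therefore smooth with constant
$$\kappa P_t^2+HP_t^4/N_t=(H+\kappa)P_t^2/N_t.\tag{A.2}$$

We claim that a noiseless step $x^+=(1-\kappa\eta_t)x-\eta_t\nabla\phi(x)$ satisfies
$$U_{t+1}(x^+)\le U_t(x).\tag{A.3}$$
This is trivial if $\eta_t=0$. For fixed $\phi$, both sides are continuous in $\kappa$ and $\eta$, so we may also assume $\kappa>0$. Then
$$U_t(x)=\max_uJ(P_t,x,u),\qquad J(P,x,u)=\frac{P^2\|\kappa x+u\|^2-\|u\|^2}{2\kappa}-\phi^*(u).$$

Write $P=P_{t+1}$, $a=1-\kappa\eta_t$, $g=\nabla\phi(x)$ and $G=g+\kappa x$. Let $u=g+\Delta$ maximize $J(P,x^+,\cdot)$, and set
$$u'=g+c\Delta,\qquad c=\frac{1-aP^2}{1-a^2P^2}\in[\tfrac12,1].$$
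The function $\psi=\phi^*-\langle\cdot,x\rangle$ is $1/H$-strongly convex and is minimized at $g$. So $\psi-\frac1{2H}\|\cdot-g\|^2$ is nondecreasing along rays from $g$, which gives
$$\psi(u)-\psi(u')\ge\frac{1-c^2}{2H}\|\Delta\|^2.$$

Using $\kappa x^++u=aG+\Delta$, we obtain
$$
\begin{aligned}
2\kappa\big[J(P,x^+,u)-J(aP,x,u')\big]
&=P^2\|aG+\Delta\|^2-\|G+\Delta\|^2+(1-a^2P^2)\|G+c\Delta\|^2-2\kappa[\psi(u)-\psi(u')]\\
&\le\left[\frac{P^2(1-a)^2}{1-a^2P^2}-\frac\kappa H(1-c^2)\right]\|\Delta\|^2 .
\end{aligned}
$$
All terms containing $G$ cancel by the choice of $c$. Since $1-c=aP^2(1-a)/(1-a^2P^2)$, the last bracket is nonpositive exactly when $H\eta_t\le a(1+c)$. This holds because $\eta_t\le\bar\eta$ means $H\eta_t\le\frac32a$. As $P_t=aP$, (A.3) follows.

Combining (A.2) and (A.3),
$$\mathbb EU_{t+1}(x_{t+1})\le\mathbb EU_t(x_t)+\frac{(H+\kappa)h_t^2\sigma_t^2}{2N_{t+1}},\qquad U_1(x_1)\le\frac{(H+\kappa)P_1^2D^2}{2N_1}.$$
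Summing over $t$ gives $\mathbb EF(w_{T+1})\le\Phi(\eta,B)$.

**The hard problem.** For $s,r\ge0$, let $\mathrm{hub}_s(r)$ equal $Hr^2/2$ if $r\le s/H$, and $sr-s^2/(2H)$ otherwise. Take an orthogonal sum $W=W_0\oplus\dots\oplus W_T\subset\mathbb R^d$, with $\dim W_0=1$ and $\dim W_t=m$ for $t\ge1$. Let $\Pi_j$ be the projection onto $W_j$, and let $w_*\in W_0$ have norm $D$. Given slopes $s_0,\dots,s_T\ge0$, set
$$L(w)=\sum_{j=0}^T\mathrm{hub}_{s_j}\big(\|\Pi_j(w-w_*)\|\big)-\kappa\langle w_*,w\rangle.\tag{A.4}$$
The examples of step $t$ carry independent noise $\mathcal N(0,\frac Xm\Pi_t)$.

This problem is admissible. With $f_j(r)=\frac\kappa2r^2+\mathrm{hub}_{s_j}(r)$, its excess loss is
$$F(w)=\sum_jf_j\big(\|\Pi_j(w-w_*)\|\big)+\tfrac\kappa2\|\Pi_{W^\perp}w\|^2.$$

To choose the slopes, fix $A,S\ge0$ with $\kappa S\le1$. Expanding the square and using (A.1),
$$\max_s\left\{\frac\kappa2(A-sS)^2+s(A-sS)-\frac{s^2}{2H}\right\}=\frac{(H+\kappa)A^2}{2N(S)}.\tag{A.5}$$
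At the unique maximizer,
$$s=\frac{HA(1-\kappa S)}{N(S)},\qquad r:=A-sS=\frac{A(1+HS)}{N(S)}\ge\frac sH,\qquad \gamma:=\kappa r+s=\frac{(H+\kappa)A}{N(S)}.\tag{A.6}$$

Apply (A.6) with $(A,S)=(DP_1,S_1)$ for $j=0$, and with $(A,S)=(\sigma_jh_j,S_{j+1})$ for $j\ge1$. Call the resulting values $s_j,r_j,\gamma_j$ *tuned to $h$*. They satisfy
$$\sum_jf_j(r_j)=\Phi(\eta,B),\qquad f_j'(r_j)=\gamma_j\ge0.\tag{A.7}$$

**Lower bound.** Run SGD on (A.4) with the tuned slopes. Block $j\ge1$ stays at zero until step $j$. It then receives a displacement whose norm tends to $\eta_j\sigma_j$ in probability as $m\to\infty$.

Starting from that limiting norm, the recursion $r\mapsto(1-\kappa\eta_t)r-\eta_ts_j$ for $t>j$ ends at $\sigma_jh_j-s_jS_{j+1}=r_j\ge s_j/H$. Running it backwards shows that all earlier values are at least $r_j$. The block therefore stays in the linear part of the Huber function, and this recursion is its true dynamics. Likewise, block $0$ starts at distance $D$ from $w_*$ and ends at distance $r_0$.

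Continuity, Fatou's lemma and (A.7) now give $\liminf_{m\to\infty}\mathbb EF(w_{T+1})\ge\Phi(\eta,B)$. ∎

### A.2 Lemma 1

The map $\eta\mapsto h$ is a bijection onto $\{h\ge0:\kappa S_1<1\}$, so we regard $\Phi$ as a function of $h$. For fixed slopes, define affine functions of $\hat h\in\mathbb R^T$ by
$$\ell_0(\hat h)=D-(\kappa D+s_0)\sum_{k}\hat h_k,\qquad \ell_j(\hat h)=\sigma_j\hat h_j-s_j\sum_{k>j}\hat h_k\quad(j\ge1).$$
If the slopes are tuned to $h$, then $\ell_j(h)=r_j$.

**Lemma 1.** *The minimum defining $V=V(B)$ is attained. At a minimizer $h$, with the values tuned to $h$,*
$$\sum_j\gamma_j\ell_j(\hat h)=\sum_j\gamma_jr_j\quad\text{for every }\hat h\in\mathbb R^T.\tag{A.8}$$
*Moreover, $\eta_t\le B_t(\kappa D^2+2V)/X$ for every $t$.*

*Proof.* If $\Phi(h)\le\Phi(0)$, then
$$h_t^2\sigma_t^2\le D^2(1+2HS_{t+1})\quad\text{for all }t.\tag{A.9}$$
This bounds $h$ by backward induction, so a minimizer exists on $\{h\ge0:\kappa S_1\le1\}$.

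Suppose it had $\kappa S_1=1$, and differentiate $\Phi(\lambda h)$ at $\lambda=1$. The term containing $D$ has derivative zero. Every nonzero noise term has positive derivative, because $SN'(S)\le N(S)$. Decreasing $\lambda$ would lower $\Phi$, so in fact $\kappa S_1<1$.

By the envelope theorem applied to (A.5), $\nabla\Phi(h)=\sum_j\gamma_j\nabla\ell_j$. That is,
$$\frac{\partial\Phi}{\partial h_t}=\gamma_t\sigma_t-\gamma_0(\kappa D+s_0)-\sum_{1\le j<t}\gamma_js_j .$$
If $h_t=0$, then $\gamma_t=0$ and this derivative is negative, contradicting minimality. The minimizer is therefore interior, and $\nabla\Phi(h)=0$. This is (A.8).

For the last claim, put $u_t=\gamma_t\sigma_t=(H+\kappa)h_t\sigma_t^2/N_{t+1}$. Stationarity gives
$$u_1=\gamma_0(\kappa D+s_0),\qquad u_{t+1}=u_t\left(1+\frac{Hh_tP_{t+1}}{N_{t+1}}\right).$$
Since $N_t=N_{t+1}+Hh_t(P_t+P_{t+1})$, the sequence $u_tN_t$ is nonincreasing. Hence
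$$\eta_t\sigma_t^2=\frac{u_tN_{t+1}}{(H+\kappa)P_{t+1}}\le\frac{u_1N_1}{(H+\kappa)P_1}=\kappa D^2+Ds_0 .$$
Finally, $Ds_0=HP_1^2D^2/N_1\le2V$. ∎

### A.3 Theorem 2

We use the standard device of hiding a problem by a random rotation (see, for example, Woodworth and Srebro, 2016). Rotating a problem by an orthogonal matrix $O$ replaces its loss by $L(O^\top w)$ and multiplies the returned gradients by $O$.

**Lemma 2.** *Fix $n,K\in\mathbb N$ and $\epsilon\in(0,1)$. The following holds for all sufficiently large $d$.*

*Let $W\subset\mathbb R^d$ have dimension $n$. Consider a problem whose $k$th example, processed at $y$, returns $v_k+\theta_ky$. Here $v_k\in W$ and $\theta_k\in\mathbb R$ depend only on $k$, $y$ and fresh randomness. Run any optimizer for $K$ examples on a Haar-random rotation of this problem. In the unrotated coordinates, let $y_k$ be the point at which example $k$ is processed, and let $y_{K+1}$ be the output. Then, with probability at least $1-\epsilon$,*
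$$\operatorname{dist}\big(\Pi_Wy_k,\ \operatorname{span}(v_1,\dots,v_{k-1})\big)\le\epsilon\|y_k\|\quad\text{for all }k\le K+1 .$$

*Proof.* Let $M_k=\operatorname{span}\{y_i,v_i:i<k\}$. Condition on the optimizer's seed, all earlier unrotated points and answers, and the restriction of $O$ to $M_k$. These determine everything the optimizer has seen, and hence its next point $Oy_k$.

By induction and invariance of Haar measure, $O$ is conditionally uniform among the orthogonal maps with that restriction. Indeed, each stage reveals the image of an already determined vector under $O$ or $O^\top$, or draws randomness independent of $O$.

Let $z_k$ be the unit direction of the component of $y_k$ in $M_k^\perp$, with $z_k=0$ if that component vanishes. A nonzero $z_k$ is conditionally uniform on the unit sphere of $M_k^\perp$, so $\mathbb E\|\Pi_Wz_k\|^2\le n/(d-2K)$. For large $d$, Markov's inequality gives $\sum_k\|\Pi_Wz_k\|^2\le\epsilon^2/2$ with probability at least $1-\epsilon$.

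The nonzero $z_i$ are orthonormal. By induction, $y_k=v+z$ with $v\in\operatorname{span}(v_1,\dots,v_{k-1})$ and $z\in\operatorname{span}(z_1,\dots,z_k)$. On the event above,
$$\|\Pi_Wz\|^2\le\tfrac{\epsilon^2}2\|z\|^2,\qquad \|y_k\|^2\ge\|\Pi_{W^\perp}z\|^2\ge\tfrac12\|z\|^2 .$$
Therefore $\|\Pi_Wy_k-v\|\le\epsilon\|y_k\|$. ∎

*Proof of Theorem 2.* Assume first that $\kappa>0$, and fix $\epsilon\in(0,\frac12)$. Apply Lemma 1 with the variance $X'=(1-\epsilon)X$. In this proof, $\sigma_t,s_j,r_j,\gamma_j,\ell_j$ refer to that application. Its minimum satisfies $V'\ge(1-\epsilon)V$.

Use problem (A.4) with these slopes and with the full noise variance $X$. Rotate it at random, and work in the unrotated coordinates. The returned gradients are $g_{t,i}=\nabla L(w_t)+\xi_{t,i}\in W$.

**Step 1: a test direction for each batch.** Let $Y_t\subset W_t$ be spanned by
$$\Pi_t\nabla L(w_k)\quad(k\le t),\qquad \xi_{t,i}-\bar\xi_t\quad(i\le B_t).$$
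A Gaussian sample mean is independent of the deviations from it, and $w_1,\dots,w_t$ are chosen before batch $t$ is drawn. So $Y_t$ is independent of $\bar\xi_t$. Also $\dim Y_t\le t+B_t$.

Write the component of $\bar\xi_t$ orthogonal to $Y_t$ as $\tilde\sigma_t\nu_t$, with $\tilde\sigma_t\ge0$ and $\|\nu_t\|=1$. As $m\to\infty$, we have $\tilde\sigma_t^2\to X/B_t$ in probability, uniformly over optimizers and $d$. Fix $m$ so that, with probability at least $1-\epsilon$, we have $\tilde\sigma_t\ge\sigma_t$ for all $t$. By construction,
$$\langle\nu_t,g_{k,i}\rangle=\begin{cases}0,&k<t,\\ \tilde\sigma_t,&k=t,\\ \langle\nu_t,\nabla L(w_k)\rangle\in[-s_t,s_t],&k>t.\end{cases}$$
None of these values depends on $i$. Similarly, $\Pi_0g_{k,i}$ does not depend on $i$, and its norm is at most $\kappa D+s_0$.

**Step 2: the whole span has high loss.** Take any $z=\sum_{k,i}c_{k,i}g_{k,i}$, and put $\hat h_k=|\sum_ic_{k,i}|$. On the event of Step 1,
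$$\|\Pi_j(z-w_*)\|\ge\ell_j(\hat h),\qquad j=0,\dots,T.$$
Convexity of the $f_j$, together with (A.7) and (A.8), gives
$$F(z)\ge\sum_j\Big[f_j(r_j)+\gamma_j\big(\ell_j(\hat h)-r_j\big)\Big]=V'.$$

**Step 3: arbitrary outputs.** Let $y$ be the output, and put $\rho=D+\sqrt{2V/\kappa}$. If $\|y\|>\rho$, then $F(y)\ge V$ by strong convexity.

Otherwise, on the event of Lemma 2, the projection $z$ of $\Pi_Wy$ onto the span of the gradients is within $\epsilon\rho$ of $\Pi_Wy$. Both points lie in the ball of radius $\rho$, where $F$ is $(H+\kappa)(\rho+D)$-Lipschitz. Hence
$$F(y)\ge F(\Pi_Wy)\ge(1-\epsilon)V-\epsilon\rho(H+\kappa)(\rho+D).$$
For large $d$, this lower bound on $F(y)$ holds with probability at least $1-2\epsilon$, and $F\ge0$ always. Some fixed rotation is at least as hard as the average one. Letting $\epsilon\to0$ proves the theorem for $\kappa>0$.

**Step 4: no weight decay.** Let $0<\kappa<H$. The regularized loss of a problem with parameters $(H-\kappa,\kappa)$ is an admissible loss for the parameters $(H,0)$. Its values and gradients can be computed from those of $L$. Therefore
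$$\mathcal E_{H,0}(B)\ge V_{H-\kappa,\kappa}(B).$$
By (A.9), the minimizers on the right stay bounded as $\kappa\to0$. Passing to convergent subsequences gives $\liminf_{\kappa\to0}V_{H-\kappa,\kappa}(B)\ge V_{H,0}(B)$. ∎

### A.4 Theorem 4

The function $N$ is increasing on $\{S\ge0:\kappa S\le1\}$, and $N(0)=1$. Comparing the sum with the integral,
$$0\le\sum_tb_t-I(S_1)\le\sum_th_t\big(N_{t+1}^{-1/2}-N_t^{-1/2}\big)\le\max_t\eta_t.\tag{A.10}$$

**(a)** If $\sum_tB_t=K$, then Cauchy–Schwarz and (A.10) give $\sum_tb_t^2/B_t\ge I(S_1)^2/K$. Thus $V(B)\ge\mathcal R_K$. Apply Theorem 2.

**(b)** Rounding up adds at most $T$ examples, and $\sum_tb_t^2/B_t\le(\sum_tb_t)^2/(K-T)$. Apply Theorem 1 and (A.10).

**(c)** Differentiating (4.2) at the endpoints shows that $S_\star>0$ and $\kappa S_\star<1$. Take $T=\lfloor K^{3/4}\rfloor$ and the constant learning rate $\eta$ for which $S_1=S_\star$. By (a) and (b), it suffices to check that $\eta\to0$ and that $I(S_\star)$ stays bounded away from zero. For $\kappa>0$, let $\varphi_\star$ be the corresponding minimizer in (4.3). Then
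$$\eta\le\frac1{\kappa T}\log\frac{\sin\vartheta}{\sin\varphi_\star}.$$

*Fixed $\kappa>0$.* The stationarity equation is $\kappa D^2\tan\varphi\sec^2\varphi=X(\vartheta-\varphi)/(\kappa K)$, so $\varphi_\star=\Theta(1/K)$. It follows that $\eta=O(\log K/T)$, that $I(S_\star)\to\vartheta/\sqrt{\kappa H}$, and that $K\mathcal R_K\to X\vartheta^2/(2\kappa\sin^2\vartheta)$.

*Scaled $\kappa=\lambda\sqrt{X/K}/D$.* Here $\vartheta\to\pi/2$, and the bracket in (4.3) equals
$$D\sqrt{X/K}\,\big[\lambda\tan^2\varphi+(\vartheta-\varphi)^2/\lambda\big].$$
Its minimizer tends to a point of $(0,\pi/2)$. Hence $\eta=O(K^{-1/4})$ and $I(S_\star)\to\infty$, and $\mathcal R_K$ has the stated form.

*No weight decay.* With $y=\sqrt{1+2HS}$,
$$\mathcal R_K=\frac12\min_{y\ge1}\left[\frac{HD^2}{y^2}+\frac{X(y-1)^2}{HK}\right]\sim D\sqrt{X/K}.$$
The minimizer has $y=\Theta(K^{1/4})$. So $S_\star=\Theta(\sqrt K)$, $\eta=O(K^{-1/4})$ and $I(S_\star)\to\infty$. ∎

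### A.5 Theorem 5

The upper bound follows from Theorem 4, since $\vartheta/\sin\vartheta\le\pi/2$.

For the lower bound, we use a chain of linear pieces in the style of Harvey et al. (2019). Its next coordinate is hidden at random, as in Arjevani et al. (2023). Dividing the objective by $\kappa$, we may assume $\kappa=1$.

**The chain.** For $c\in(0,\pi/2)$ and an integer $n\ge2$, put
$$\beta_k=\frac cn\sec\Big(c\big(1-\tfrac kn\big)\Big)\quad(1\le k\le n),\qquad \alpha_k=1-\frac{\beta_{k+1}}{\beta_k}\in(0,1)\quad(1\le k<n),$$
$$\Gamma=\beta_1-\tfrac12\|\beta\|^2-\tfrac12\|\alpha\|^2 .$$
As $n\to\infty$, Riemann sums give $n\|\beta\|^2\to c\tan c$ and $n\|\alpha\|^2\to c(\tan c-c)$. Thus
$$n\Gamma\to\frac{c^2}2+c(\sec c-\tan c),\tag{A.11}$$
and this limit tends to $\pi^2/8$ as $c\to\pi/2$.

Let $W$ be the span of the first $n$ coordinates of $\mathbb R^d$. For $\tau\in(0,1)$ and a large constant $R$, define
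$$\psi(w)=\max_{1\le k\le n}\Big\{w_k+\sum_{j<k}\alpha_jw_j-7\tau k\Big\},\qquad \tilde L(w)=\max\{\psi(w),\,2\sqrt n\|w\|-R\}.$$
These functions are $\sqrt n$-Lipschitz and $2\sqrt n$-Lipschitz, respectively. For $H\ge2\sqrt n/\tau$, take the loss
$$L(w)=\min_p\big\{\tilde L(p)+\tfrac H2\|p-w\|^2\big\}.$$
It is convex and $H$-smooth, and $\tilde L-\sqrt n\tau\le L\le\tilde L$. The minimizing $p$ satisfies $\|p-w\|\le\tau$. Also $\|w_*\|=\|\nabla L(w_*)\|\le2\sqrt n$.

Since $\beta_k+\sum_{j<k}\alpha_j\beta_j=\beta_1$ for every $k$, evaluating at $-\beta$ gives $L_\kappa(w_*)\le-\beta_1+\frac12\|\beta\|^2$ for large $R$. Bounding $\psi$ below by its $n$th piece and completing the square then yields
$$F(w)\ge\Gamma-9n\tau\quad\text{whenever }|w_n|\le\tau.\tag{A.12}$$
For large $R$, strong convexity gives the same bound whenever $\|w\|>R+1$.

**The oracle.** We have $\nabla L(w)\in\partial\tilde L(p)$, where $p=w-\nabla L(w)/H$. The subdifferential rule for a maximum therefore gives
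$$\nabla L(w)=\omega u+\theta w,\qquad u\in\partial\psi(p),\quad \omega\in[0,1],\quad\theta\in\mathbb R,$$
with $\omega=0$ if $\|w\|>R+1$. Fix a measurable choice of this decomposition.

Let $k=k(w)\in\{1,\dots,n+1\}$ be the smallest index such that $|w_j|\le\tau$ for all $k\le j\le n$. Suppose $k\le n$. At $p$, any piece $k'>k$ exceeds piece $k$ by at most
$$4\tau+2\tau(k'-k)-7\tau(k'-k)<0 .$$
So $u$ is supported on the first $k$ coordinates, and $0\le u_k\le1$. With $\zeta\sim\mathrm{Bernoulli}(q)$ and $e_k$ the $k$th basis vector, define
$$g(w,\zeta)=\nabla L(w)+(\zeta/q-1)\,\omega u_ke_k .$$
If $k=n+1$, return the exact gradient. This i.i.d. oracle is unbiased, has variance at most $1/q$, and has the form $v+\theta w$ with $v\in W$.

**Counting revealed coordinates.** Apply Lemma 2 with $\epsilon\le\tau/(R+1)$, and work on its event. We claim that, as long as $j<n$ of the seeds have equalled $1$, all the vectors $v$ returned so far lie in the first $j$ coordinates.

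Indeed, if this holds, then the next point $y$ has either $\|y\|>R+1$ or $k(y)\le j+1$. In the first case it returns $v=0$. In the second, it can add only coordinate $j+1$, and only when its seed equals $1$.

Consequently, if fewer than $n$ seeds equal $1$, the output has either $|y_n|\le\tau$ or $\|y\|>R+1$. In both cases $F(y)\ge\Gamma-9n\tau$. Fix $\delta\in(0,1)$ and take $q=(1-\delta)n/K$ for $K\ge n$. By Chebyshev's inequality, fewer than $n$ seeds equal $1$ with probability at least $1-1/(\delta^2n)$.

**Rescaling.** Replace $L(w)$ by $\lambda^2L(w/\lambda)$ and $g(w,\zeta)$ by $\lambda g(w/\lambda,\zeta)$, where $\lambda^2=Xq$. This preserves $H$ and $\kappa$, multiplies the excess loss by $\lambda^2$, and makes the variance at most $X$. For large $K$ it also gives $\|w_*\|\le2\sqrt n\lambda\le D$. Letting $\epsilon\to0$,
$$\liminf_{K\to\infty}K\mathcal E_K^{\rm iid}\ge X(1-\delta)\Big(1-\frac1{\delta^2n}\Big)\big(n\Gamma-9n^2\tau\big),$$
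provided the last two factors are positive.

Choose $\delta$ small, $c$ near $\pi/2$, $n$ large and $\tau$ small, in that order. By (A.11), the right side exceeds $(1-\varepsilon)\pi^2X/8$. These choices depend only on $\varepsilon$, so we may take $C_\varepsilon=2\sqrt n/\tau$. ∎
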